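\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Halmos}{\hfill$\square$}
\newcommand{\bS}{\boldsymbol{S}}
\allowdisplaybreaks

\title{\bf The Value of Returning in Dynamic Facility Location\\ under Cumulative Customer Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile facilities often serve customers whose unmet demand accumulates until an acceptable location opens. Since demand waits, visiting a location twice may look wasteful. When rewards depend on the location, however, the earlier visit keeps demand away from less profitable sites. We ask how much repeated visits can be worth in the model of Almeida Silva, Carvalho and Jena, with $T$ periods, $h$ facilities, ranked preferences, full carry-over of demand and no location costs. We study the worst-case ratio between the optimal reward and the best reward of a policy that opens each location in at most $q$ periods, and we determine it within absolute constant factors for all $h$, $q$ and $T$. For one facility that never returns, the ratio is $\frac12\log_2\log_2T+O(1)$. For any fixed $h$ and $q$, it is $\ln\ln T/\big((q+1)\ln(q+1)-q\ln q\big)+O(1)$. For $q=1$, it has order $\sqrt h+\log\log T$ when $h\le T^{2-\varepsilon}$ for a fixed $\varepsilon>0$, and it is asymptotic to $T/(e\ln T)$ when the fleet is unlimited. Large ratios need both widely spread rewards and fluctuating demand. In particular, the ratio is at most $4$ if each customer generates the same demand in every period.

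\medskip
\textbf{Keywords:} Facility Location; Cumulative Customer Demand; Repeated Visits; Worst-Case Analysis.
\end{abstract}

\section{Introduction}

Multi-period location models tell a provider where to operate and when \citep{nickel}. They are particularly relevant for facilities that move easily, such as pop-up stores \citep{rosenbaum} and mobile medical units \citep{busing}. Customers who miss such a facility often keep their need until the next opportunity. \citet{silva} capture this behaviour in the \textit{Dynamic Facility Location Problem under Cumulative Customer Demand (DFLP-CCD)}. The provider opens up to $h$ locations in each of $T$ periods. A customer who finds some open location acceptable brings her whole backlog to the one she likes best, and the provider earns a unit reward that depends on that location.

Accumulation changes the reason for visiting a location more than once. If unmet demand vanished, the provider would return to a good location in order to catch demand before it is lost. If demand waits, the last visit to each location already reaches everything that earlier visits could reach. Returning then has a single purpose, which is to collect demand at a high reward before a facility with a low reward takes it. How much is this worth? The question matters whenever permits, leases or a touring format limit the number of openings per site. It also matters for modelling, since a policy without repetition is simply an assignment of locations to periods.

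\citet{silva} show that repetition is useless for a single facility when each customer accepts exactly one location, and their polynomial algorithm for that case rests on this fact. To our knowledge, the loss from forbidding repetition has not been studied for other customers. We call the worst-case ratio between the optimal reward and the best reward with at most $q$ visits per location the \textit{value of returning}. Here, each period in which a location is open counts as one visit. We work in the base model, where unmet demand carries over in full and there are no costs or penalties. Our contributions are the following.
\begin{enumerate}
\item For fixed $h$ and $q$, we determine the value of returning up to an additive constant. It is unbounded but doubly logarithmic in the horizon, and equals $\frac12\log_2\log_2T+O(1)$ when $q=1$. The lower bound already holds for nested consideration sets and a common ranking.
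\item For an unlimited fleet, we show that it is asymptotic to $\tau/(e\ln\tau)$ as $\tau=T/q$ grows.
\item We give one formula that is correct within absolute constant factors for all $h$, $q$ and $T$. When $q=1$ and $h\le T^{2-\varepsilon}$ for a fixed $\varepsilon>0$, it has order $\sqrt h+\log\log T$.
\item We show that the loss is bounded, whatever the fleet and the horizon, if the rewards vary by a bounded factor or if the demand of each customer does. For constant demands it is at most a factor $4$.
\end{enumerate}

Section~\ref{sec:literature} places the question in the literature, and Section~\ref{sec:model} formalizes it. Section~\ref{sec:results} states the results. Section~\ref{sec:policies} describes the policies behind the upper bounds, and Section~\ref{sec:conclusion} closes with open questions. The longer proofs are in the appendices.

\section{Literature Review}
\label{sec:literature}

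Section~\ref{sub:waiting} covers models in which demand waits, and Section~\ref{sub:repeated} covers repeated offers and the techniques that we borrow.

\subsection{Waiting Demand}
\label{sub:waiting}

Demand that carries over appears in the humanitarian network design model of \citet{daneshvar}, and \citet{silva} bring it to facility location. The latter work is the closest to ours. It develops formulations, a Benders decomposition and complexity results, and it contains the no-repetition lemma mentioned above. We adopt its model, but none of our proofs depends on its theorems.

A related stream studies prices over time. In the model of \citet{conlisk}, customers with low valuations pile up until a sale clears the market. \citet{liu} consider patient customers, who buy as soon as the price is acceptable, and prove that decreasing price cycles are optimal under a common patience level. \citet{lobel} allows heterogeneous patience, and \citet{araman} allow valuations to change. We take two ideas from this stream: offers should come in decreasing order of reward, and a low offer resets the system. These papers describe or compute optimal policies, whereas we bound the loss from limiting how often each offer is used over the horizon.

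\subsection{Repeated Offers and Worst-Case Analysis}
\label{sub:repeated}

Multi-stage assortment models distinguish between settings with and without repeated offers. \citet{fata} give constant-factor algorithms for both, relative to linear programming bounds, and \citet{tang} study repeated exposure in a cascade logit model. In these models, each customer sees a sequence of offers from its beginning. In the DFLP-CCD, one sequence is shared by demand that enters at every point of it, and this is what makes repetition valuable.

Several of our tools are standard. Randomly shifted geometric time grids are used, for example, by \citet{goemans}. Geometrically separated rewards appear in the hardness proofs of \citet{aouad}, and the threshold argument in Theorem~\ref{thm:special}\textit{(i)} is the one used for revenue-ordered assortments \citep{aouad,berbeglia}. Our bundling procedure combines dependent random choice \citep{fox} with a simple form of contention resolution \citep{feige}. One lower bound uses the first-moment argument for the Zarankiewicz problem \citep{erdos}.

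\section{Mathematical Model}
\label{sec:model}

We restate the DFLP-CCD in Section~\ref{sub:definition} and add visit limits in Section~\ref{sub:limits}.

\subsection{Problem Definition}
\label{sub:definition}

\subsubsection{Locations and Customers.}
An instance has a finite set $\mathcal I$ of locations, with unit rewards $r_i>0$, and a finite set $\mathcal J$ of customers. Customer $j$ has a consideration set $A_j\subseteq\mathcal I$ and a strict ranking of it. It is convenient to \emph{count time backwards}. We write \emph{slot} $u\in\{1,\dots,T\}$ for period $T+1-u$, so slot $1$ is the last period and larger slots come earlier. Customer $j$ has a spawning demand $d^u_j\ge0$ in slot $u$, and we call this demand the \emph{parcel} $(j,u)$.

\subsubsection{Policies and Rewards.}
A policy is a sequence $\bS=(S_1,\dots,S_T)$ of possibly empty sets of open locations, with $|S_v|\le h$ for all $v$. We write $h=\infty$ when the fleet is unlimited. Parcel $(j,u)$ is served in the largest slot $v\le u$ with $S_v\cap A_j\ne\emptyset$, at the location $i\in S_v\cap A_j$ that $j$ ranks highest. It then earns $r_id^u_j$. If there is no such slot, it earns nothing. The total reward $z(\bS)$ is the sum of these earnings. Grouping the parcels of a customer by the slot in which they are served gives the objective of \citet{silva} with unit spread factors and zero costs.

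\subsection{Visit Limits}
\label{sub:limits}

A \emph{visit} of $\bS$ is a pair $(i,v)$ with $i\in S_v$. A \emph{$q$-visit policy} has at most $q$ visits to each location. Let $Z^\star$ be the optimal reward of an instance, and let $Z^q$ be the best reward of a $q$-visit policy.

\begin{definition}[Value of returning]
For positive integers $q$ and $T$, the value of returning $V(h,q,T)$ is the supremum of $Z^\star/Z^q$ over all instances with $h$ facilities, $T$ periods and $Z^\star>0$.
\end{definition}

For $h=1$, nothing changes if an uninterrupted stay counts as a single visit, because all periods of a stay except the last can be left idle without loss.

As an example, take $h=1$, three periods, and locations $1$ and $2$ with $r_1=2$ and $r_2=1$. One customer accepts both locations and spawns a unit of demand in the first and in the last period. Another accepts only location $2$ and spawns a unit in the middle period. The sequence $1,2,1$ earns $5$, and every other sequence earns at most $4$.

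\section{Value of Returning}
\label{sec:results}

We start with small fleets and unlimited fleets, for which we find the leading constants. We then treat the general case and two special cases. Appendix~\ref{apx:theorems} contains the proofs of all results in this section.

\subsection{Small Fleets}

Let
\[
\kappa_q=(q+1)\ln(q+1)-q\ln q=\int_0^q\ln\Big(1+\frac1x\Big)\,dx .
\]
We have $\kappa_q\ge\kappa_1=\ln4>1$ and $\ln(q+1)\le\kappa_q\le\ln(q+1)+1$.

\begin{theorem}
\label{thm:small}
For all integers $h\ge1$, $q\ge1$ and $T\ge3$,
\[
\frac{\ln\ln T-3}{\kappa_q}\;\le\;V(h,q,T)\;\le\;\frac{\ln\ln T}{\kappa_q}+9\Big\lceil\sqrt{h/q}\,\Big\rceil+21 .
\]
In particular, $V(1,1,T)=\frac12\log_2\log_2T+O(1)$. The lower bound holds even if the consideration sets are nested and every customer prefers locations with lower rewards.
\end{theorem}

Thus no fixed number of visits per location guarantees a constant fraction of the optimal reward, even for one facility. Keeping the ratio below a constant requires $q\ge(\ln T)^{\Omega(1)}$. Conversely, $q\ge\max\{h,\ln T\}$ keeps it at most $31$. We have not optimized the additive constants.

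The instances behind the lower bound can also be read as pricing problems. A location is a price, and a customer buys as soon as the price does not exceed her valuation. Theorem~\ref{thm:small} therefore also gives the worst-case loss of a seller who faces such customers, with time-varying arrivals, and who may post each price of a given menu at most $q$ times and close in the remaining periods.

\subsection{Unlimited Fleets}

An optimal policy visits each location at most $T$ times, so splitting its visits into groups of $q$ gives $V(\infty,q,T)\le\lceil T/q\rceil$. Accumulation improves this bound by exactly a logarithmic factor, because one visit can replace several when the same locations are open together in all of them.

\begin{theorem}
\label{thm:unlimited}
As $\tau=T/q\to\infty$, uniformly in $q$,
\[
V(\infty,q,T)=(1+o(1))\,\frac{\tau}{e\ln\tau}.
\]
\end{theorem}

\subsection{General Case}

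Let $\psi(x)=x\ln(eT/x)$, which is increasing on $(0,T]$, and define
\[
\Phi(h,q,T)=\max_{m\in\{1,\dots,T\}}\ \min\Big\{\frac hm,\ \frac{\psi(m)}{\psi(q)}\Big\}.
\]

\begin{theorem}
\label{thm:general}
For all integers $h\ge1$, $T\ge3$ and $1\le q\le T$,
\[
V(h,q,T)=\Theta\Big(1+\frac{\ln\ln T}{\ln(q+1)}+\Phi(h,q,T)\Big),
\]
where the implied constants are absolute.
\end{theorem}

For $q\ge T$ the value is $1$, and for $T\le2$ it is at most $2$, so all parameters are accounted for. The fleet term and the doubly logarithmic term add to each other, and do not multiply.

\begin{corollary}
\label{cor:sqrt}
For fixed $\varepsilon\in(0,1]$ and $h\le T^{2-\varepsilon}$, we have $V(h,1,T)=\Theta(\sqrt h+\ln\ln T)$, with constants that depend only on $\varepsilon$. For $h\ge T^2/\ln T$, we have $V(h,1,T)=\Theta(T/\ln T)$.
\end{corollary}

The square root balances two remedies. A location with at most $m$ visits can keep a random one of them, which loses a factor $m$. Locations with more than $m$ visits are few, so they can be opened one at a time at a loss of roughly $h/m$.

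\subsection{Special Cases}

Our lower bounds use rewards of very different sizes and demand that arrives in bursts. Both features are necessary.

\begin{theorem}
\label{thm:special}
Consider an instance with any fleet size and horizon.
\begin{enumerate}
\item[(i)] If $\max_ir_i\le\Delta\min_ir_i$, then $Z^\star\le(1+\ln\Delta)Z^1$.
\item[(ii)] If $\max_ud^u_j\le\Gamma\min_ud^u_j$ for every customer $j$, then $Z^\star\le4\Gamma Z^1$.
\end{enumerate}
\end{theorem}

\section{Policy Constructions}
\label{sec:policies}

Fix an instance with $T\ge3$, a limit $q$ and a \emph{reference policy} $\bS$. We build $q$-visit policies that together reproduce its reward. Section~\ref{sub:covers} sets up the accounting, and Sections~\ref{sub:sweeps} and~\ref{sub:bundles} give the two constructions. Neither construction looks at the demands or the preferences.

\subsection{Covers}
\label{sub:covers}

\begin{definition}[Cover]
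A cover of a set of parcels assigns a nonnegative mass to every $q$-visit policy so that, for each parcel in the set, the policies under which it earns at least as much as under $\bS$ have total mass at least $1$. The weight of the cover is its total mass.
\end{definition}

Covers of two sets add up to a cover of their union. If the parcels served by $\bS$ have a cover of weight $W$, then summing over the parcels gives
\begin{equation}
z(\bS)\le W Z^q. \label{eq:cover}
\end{equation}
Giving mass $a$ to a random policy means adding $a$ times its distribution. We use two sufficient conditions for a parcel to keep its earnings.

\begin{definition}[Protected pair]
A policy $\bS'$ protects the pair $(i,u)$ if there is a slot $v\le u$ such that $i\in S'_v$ and all locations in $S'_v\cup\dots\cup S'_u$ have reward at least $r_i$.
\end{definition}

\begin{definition}[Honoured visit]
A policy $\bS'$ honours the visit $(i,v)$ of $\bS$ if $S'_w\subseteq S_w$ for all slots $w$, and there is a slot $v'\le v$ such that $i\in S'_{v'}\subseteq S_v$ and $S'_w=\emptyset$ for $v'<w\le v$.
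\end{definition}

\begin{lemma}
\label{lem:keep}
Suppose that $\bS$ serves parcel $(j,u)$ by the visit $(i,v)$. If $\bS'$ protects $(i,u)$ or honours $(i,v)$, then the parcel earns at least $r_id^u_j$ under $\bS'$.
\end{lemma}

\textbf{Proof.}
If $(i,u)$ is protected, the parcel is served no later than the protecting visit, and all locations open up to then have reward at least $r_i$. Suppose that $(i,v)$ is honoured. For $v<w\le u$ we have $S'_w\cap A_j\subseteq S_w\cap A_j=\emptyset$, so the parcel waits until slot $v'$. Customer $j$ chooses $i$ from $S_v$, and hence also from its subset $S'_{v'}$. \Halmos

\subsection{Sweeps}
\label{sub:sweeps}

To \emph{sweep} a set $X$ of locations in an interval of at least $|X|$ slots, we give each location of $X$ its own slot of the interval, with larger rewards in larger slots. Suppose that a sweep lies in slots at most $u$, and that nothing else is open between the sweep and slot $u$ inclusive. Then it protects $(i,u)$ for all $i\in X$.

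\begin{lemma}
\label{lem:sweep}
Let $\lambda\ge1$, and number some locations $1,\dots,N$ in any order. One can put a total mass of at most $\ln\ln T/\kappa_q+8\lambda+21$ on $q$-visit policies that use a single facility, so that every pair $(i,u)$ with $i\le\lambda u$ and $u\le T$ is protected by policies of total mass at least $1$.
\end{lemma}

\textbf{Proof.} See Appendix~\ref{apx:sweep}.

\medskip
The double logarithm arises as follows. The relevant parameter of a pair is $D=\ln(u/i)$, which is at most $\ln T$. If consecutive sweeps are a factor $e^g$ apart and each location takes part in $q$ of them, the policy handles values of $D$ between roughly $g$ and $qg$. It takes about $\ln\ln T/\ln(q+1)$ such ranges to cover $[1,\ln T]$.

Given an integer $m\ge1$, call a visit of $\bS$ \emph{marked} if its slot is among the $m$ smallest in which its location is open. These are the last $m$ visits to that location.

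\begin{lemma}
\label{lem:split}
The parcels served by marked visits have a cover of weight $\lceil m/q\rceil$. For finite $h$, those served by unmarked visits have a cover of weight at most $\ln\ln T/\kappa_q+8\max\{1,h/m\}+21$.
\end{lemma}

\textbf{Proof.}
Distribute the marked visits among $\lceil m/q\rceil$ policies, so that each policy receives at most $q$ visits per location. Each policy honours the visits that it receives, and we give it mass $1$.

For a location $i$ with more than $m$ visits, let $\rho_i$ be the smallest slot of an unmarked visit. Number these locations $1,\dots,N$ in nondecreasing order of $\rho_i$. Locations $1,\dots,i$ each have more than $m$ visits in slots $1,\dots,\rho_i$, so $im\le h\rho_i$. A parcel $(j,u)$ served by an unmarked visit to $i$ has $u\ge\rho_i$, and hence $i\le(h/m)u$. Lemmas~\ref{lem:keep} and~\ref{lem:sweep} now apply with $\lambda=\max\{1,h/m\}$. \Halmos

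\subsection{Bundles}
\label{sub:bundles}

When $m$ is close to $T$, we can do better than $\lceil m/q\rceil$ by letting one visit honour several. Fix an integer $b\ge2$ and a real number $M\ge b$. For $x\in\{1,\dots,b\}$, let
\[
c(x)=\max\Big\{c\in\{1,\dots,x\}:\ \binom xc\Big/\binom bc\ge\frac1M\Big\}.
\]
The value $c=1$ always qualifies. Divide the slots into $\lceil T/b\rceil$ blocks of $b$ consecutive slots, padding the horizon with empty slots if necessary. Let $X_{i\ell}$ be the set of slots of the marked visits to location $i$ in block $\ell$, and let $x_{i\ell}=|X_{i\ell}|$. Define
\[
F=\max_{i\in\mathcal I}\ \sum_{\ell:\,x_{i\ell}>0}\frac{x_{i\ell}}{c(x_{i\ell})}.
\]
The construction draws a random set of slots in each block. In the last of these periods, it opens some of the locations that $\bS$ opens in all of them.

\begin{lemma}
\label{lem:bundle}
The parcels served by marked visits have a cover of weight $Mb^2+F/q$. Moreover, for all $x\in\{1,\dots,b\}$,
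\begin{align}
\frac{x}{c(x)}&\le1+\frac{2x\ln(eb/x)}{\ln M}, \label{eq:rough}\\
\frac{x}{c(x)}&\le\frac{b/e+e\ln M}{\ln(M/b)}\qquad\text{if }M>b. \label{eq:sharp}
\end{align}
\end{lemma}

\textbf{Proof.} See Appendix~\ref{apx:bundle}.

\section{Conclusion}
\label{sec:conclusion}

We have determined, within constant factors, how much a limit on the number of visits per location can cost in the base DFLP-CCD. We have also found the leading constant for fixed fleets and limits, and for unlimited fleets. For a provider with few facilities, the worst-case loss grows extremely slowly with the horizon. For a provider with many, the fleet size is the main driver. If demands are steady or rewards are similar, policies without repetition lose only a constant factor.

Some questions remain. We do not know the best constant in Theorem~\ref{thm:special}\textit{(ii)}, nor the leading constant in the square-root regime. For $h\ge2$, one could count an uninterrupted stay as a single visit, and our lower bounds do not address that convention. It would also be interesting to allow unmet demand to decay, which gives the provider a second reason to return.

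\appendix

\section{Sweep Guarantee}
\label{apx:sweep}

This appendix proves Lemma~\ref{lem:sweep}.

\medskip
\textbf{Proof.}
Let $L=\ln T>1$. For a pair $(i,u)$, let $D=\ln(u/i)\le L$. The first two steps handle the pairs with $D\ge2$, and the third handles the others.

\medskip
\textbf{First Step: Geometric Grids.}
For $g\ge1$, define a random policy $\bS^g$ as follows. Draw $\theta$ uniformly from $[0,g)$, and let $x_n=e^{\theta+ng}$ for $n\in\mathbb Z$. For each $n$, sweep the set $\{i:x_{n-q}<i\le x_n\}$ in slots $\lfloor x_n\rfloor+1,\dots,2\lfloor x_n\rfloor$. Discard all visits in slots larger than $T$. Sweep $n$ has enough slots, and they lie in $(x_n,2x_n]\subset(x_n,x_{n+1})$. Each location belongs to $q$ of the sets. Hence $\bS^g$ is a $q$-visit policy that uses a single facility.

Given $(i,u)$, let $n$ satisfy $x_n<u\le x_{n+1}$. Then $y=\ln(u/x_n)$ is uniform on $(0,g]$. Location $i$ belongs to sweep $n$ exactly when $D-qg<y\le D$. If $y\ge1$, that sweep lies in slots at most $u$, while sweep $n+1$ always lies in slots larger than $u$. Therefore $\bS^g$ protects $(i,u)$ with probability at least
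\[
P(g)=\frac1g\,\big|[1,g]\cap(D-qg,D]\big| ,
\]
where $|\cdot|$ denotes length.

\medskip
\textbf{Second Step: Mixing the Grids.}
We give mass to the policies $\bS^g$ according to the sum of four measures on $g$:
\begin{enumerate}
\item[(a)] density $1/(\kappa_qg)$ on $[1,L]$;
\item[(b)] an atom of mass $1/\kappa_q$ at $g=L$;
\item[(c)] density $16/g^2$ on $[1,\infty)$;
\item[(d)] an atom of mass $2$ at $g=2$.
\end{enumerate}
The total mass is at most $\ln\ln T/\kappa_q+19$. If $2\le D\le2q$, then $P(2)=1/2$, and part (d) protects the pair with mass at least $1$.

Suppose that $D>2q$. For $g\ge L$ we have $P(g)=(D-1)/g$, so $P(L)=\int_L^\infty P(g)\,dg/g$. Parts (a) and (b) therefore contribute at least $\kappa_q^{-1}\int_1^\infty P(g)\,dg/g$. For $g\ge D/(q+1)$, which implies $g\ge1$, we have $P(g)\ge Q(g)-1/g$, where
\[
Q(g)=\frac1g\,\big|[0,g]\cap(D-qg,D]\big|=
\begin{cases}
q+1-D/g, & D/(q+1)\le g\le D/q,\\
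1, & D/q\le g\le D,\\
D/g, & g\ge D.
\end{cases}
\]
Integrating over the three ranges gives
\[
\int_{D/(q+1)}^\infty Q(g)\,\frac{dg}g=\Big[(q+1)\ln\Big(1+\frac1q\Big)-1\Big]+\ln q+1=\kappa_q .
\]
So parts (a) and (b) contribute at least $1-(q+1)/(\kappa_qD)\ge1-2q/D$.

For $g\in[D/q,2D/q]$, we have $P(g)=(\min\{g,D\}-1)/g\ge(D/q-1)/(2D/q)\ge1/4$. Part (c) thus contributes at least $16\cdot\frac14\cdot\frac q{2D}=2q/D$, and the total is at least $1$.

\medskip
\textbf{Third Step: Pairs with $D<2$.}
These pairs satisfy $u/8<i\le\lambda u$. Let $C=\lceil4\lambda\rceil$, and let $Y_n=\{i:2^{n-3}<i<\lambda2^{n+1}\}$ for $n\ge0$. We define one policy for each residue $a$ modulo $C$ and each parity. For every $n$ of that parity with $2^n\le T$, the policy sweeps
\[
\{i\in Y_n:\ i\equiv a+n\pmod C\}
\]
in the slots of $(2^{n-1},2^n]$. This set has at most $\lceil\lambda2^{n+1}/C\rceil\le\lceil2^{n-1}\rceil$ elements, so it fits. The values of $n$ with $i\in Y_n$ lie in an open interval of length $4+\log_2\lambda\le C$. Hence each policy visits each location at most once.

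Given a pair, let $2^n\le u<2^{n+1}$. Then $i\in Y_n$, so one of the policies has $i$ in sweep $n$. That sweep lies in slots at most $u$, and sweep $n+2$ lies in slots larger than $2^{n+1}$. The pair is therefore protected. Giving mass $1$ to each of these $2C\le8\lambda+2$ policies completes the proof. \Halmos

\section{Bundling Guarantee}
\label{apx:bundle}

This appendix proves Lemma~\ref{lem:bundle}.

\medskip
\textbf{Proof.}
Let $\gamma=1/(Mb^2)$.

\medskip
\textbf{First Step: The Random Policy.}
Independently for each block $\ell$, draw a size uniformly from $\{1,\dots,b\}$, and then a uniformly random subset $P_\ell$ of the block with that size. A location $i$ with $x=x_{i\ell}>0$ is \emph{eligible} in the block if $|P_\ell|=c(x)$ and $P_\ell\subseteq X_{i\ell}$. This happens with probability at least $1/(bM)\ge\gamma x/c(x)$. Using an independent coin, we \emph{call} an eligible location so that its overall probability of being called in the block is exactly $\gamma x/c(x)$. Conditional on the call, $P_\ell$ is a uniform $c(x)$-element subset of $X_{i\ell}$. Hence
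\begin{equation}
\Pr[\,i\text{ is called in block }\ell\text{ and }v\in P_\ell\,]=\gamma\qquad\text{for every }v\in X_{i\ell}. \label{eq:call}
\end{equation}

A location with at most $q$ calls accepts all of them. Any other location accepts $q$ of them, chosen uniformly at random. The policy $\bS'$ opens the locations that accept a call of block $\ell$ in slot $\min P_\ell$, and leaves the rest of the block empty. These locations belong to $S_w$ for every $w\in P_\ell$. So $\bS'$ is a feasible $q$-visit policy, and it honours $(i,v)$ whenever $i$ accepts a call of block $\ell$ and $v\in P_\ell$.

Fix a marked visit $(i,v)$ in block $\ell$, and let $U$ be the number of calls of $i$ in other blocks. Then $U$ is independent of the event in \eqref{eq:call}, and $\mathbb E[U]\le\gamma F$. Given that event, Jensen's inequality shows that the call is accepted with probability
\[
\mathbb E\Big[\min\Big\{1,\frac q{1+U}\Big\}\Big]\ge\mathbb E\Big[\frac q{q+U}\Big]\ge\frac q{q+\gamma F}.
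\]
The visit is thus honoured with probability at least $\gamma q/(q+\gamma F)=1/(Mb^2+F/q)$. By Lemma~\ref{lem:keep}, giving mass $Mb^2+F/q$ to $\bS'$ yields a cover.

\medskip
\textbf{Second Step: The Estimates.}
The right-hand sides of \eqref{eq:rough} and \eqref{eq:sharp} are at least $1$, so we may assume that $k=c(x)+1\le x$. For $a\in[0,1]$, we have $\int_0^a\ln(1-y)\,dy=-(1-a)\ln(1-a)-a\ge-a^2$. Therefore
\[
\frac1M>\binom xk\Big/\binom bk\ge\Big(\frac xb\Big)^k\prod_{l=0}^{k-1}\Big(1-\frac lx\Big)
\ge\Big(\frac xb\Big)^k\exp\Big(x\int_0^{k/x}\ln(1-y)\,dy\Big)\ge\Big(\frac xb\Big)^ke^{-k^2/x}.
\]
Taking logarithms and rearranging gives
\begin{equation}
\frac xk<\frac{x\ln(b/x)+k}{\ln M}. \label{eq:xk}
\end{equation}
Inequality \eqref{eq:rough} follows because $k\le x$ and $k\le2c(x)$.

We also have $x/k\le(b/e+e\ln M)/\ln M$. If $k\ge e\ln M$, this follows from $x\le b$. Otherwise, it follows from \eqref{eq:xk} and $x\ln(b/x)\le b/e$. Finally, $1/M>\binom xk/\binom bk\ge b^{-k}$ gives $k>\ln M/\ln b$. For $M>b$, this yields $k/(k-1)<\ln M/\ln(M/b)$. Multiplying the two bounds proves \eqref{eq:sharp}. \Halmos

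\section{Proofs of the Main Results}
\label{apx:theorems}

All upper bounds apply \eqref{eq:cover} with an optimal reference policy. All lower bounds use locations $1,\dots,N$ with rewards $r_i=R^{-i}$, where $R\to\infty$. In those instances, a larger index means a lower reward, and every customer prefers larger indices.

\subsection{Proof of Theorem~\ref{thm:small}}

\textbf{Upper Bound.}
Let $k=\lceil\sqrt{h/q}\,\rceil$, and apply Lemma~\ref{lem:split} with $m=qk$. Since $\max\{1,h/m\}\le k$, the two covers have total weight at most $\ln\ln T/\kappa_q+9k+21$.

\medskip
\textbf{Instance.}
Let $K=\lfloor\log_3T\rfloor$, $u_0=0$, and $u_n=3^n$ for $n=1,\dots,K$. Divide the locations, in increasing order of index, into classes $1,\dots,K$, where class $k$ has $3^{k-1}$ locations. A location $i$ of class $k$ has \emph{size} $\sigma_i=3^{1-k}$. We write $\sigma(X)=\sum_{i\in X}\sigma_i$, so every class has size $1$. For $i$ of class $k$ and $k\le n\le K$, define the \emph{worth}
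\[
w(i,u_n)=\sigma_i\ln\frac{n-k+4}{n-k+3}.
\]
All other pairs have worth $0$. For each location $i$, there is a customer $i$ with $A_i=\{i,\dots,N\}$ and demands $d^u_i=R^iw(i,u)$. Her parcel of slot $u$ earns $w(i,u)$ if the policy protects $(i,u)$, and at most $w(i,u)/R$ otherwise.

Classes $1,\dots,n$ contain $(3^n-1)/2\le u_n-u_{n-1}$ locations. Sweeping them in the slots of $(u_{n-1},u_n]$, for each $n$, protects every pair of positive worth. So $Z^\star$ equals the total worth, and
\[
Z^\star=\sum_{l=1}^K\ln\frac{l+3}3\ \ge\ \ln\frac{K!}{3^K}\ \ge\ K\ln\frac{K+1}{3e}\ \ge\ K(\ln\ln T-3).
\]
Here we used $K!\ge((K+1)/e)^K$, $K+1>\ln T/\ln3$ and $3e\ln3<e^3$. It remains to show that any $q$-visit policy, with any number of facilities, protects pairs of total worth at most $K\kappa_q$. Then $Z^q\le K\kappa_q+Z^\star/R$, and the lower bound follows as $R\to\infty$.

\medskip
\textbf{Segments.}
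Fix a $q$-visit policy, and let $\Pi_n$ be the set of locations $i$ such that $(i,u_n)$ is protected. Each member of $\Pi_n$ is the largest open location in some slot at most $u_n$, so $|\Pi_n|\le3^n$. Let $C_n$ consist of the members of $\Pi_n$ that have no visit in $(u_{n-1},u_n]$. Then $C_1=\emptyset$. For $n\ge2$, the definition of protection gives two facts: $C_n\subseteq\Pi_{n-1}$, and every member of $C_n$ has a larger index than every location visited in $(u_{n-1},u_n]$.

Call $n$ a \emph{break} if $\sigma(C_n)\le1$. In particular, $1$ is a break. Partition $\{1,\dots,K\}$ into intervals, called \emph{segments}, each of which starts with a break and contains no other. For a segment $G=\{a,\dots,b\}$, let $\Pi_G=\Pi_a\cup\dots\cup\Pi_b$.

By the first fact, each member of $\Pi_G$ belongs to $C_a$ or has a visit in $(u_{a-1},u_b]$. These intervals are disjoint for different segments. Each location has at most $q$ visits, and all locations together have size $K$. Since $\sigma(C_a)\le1$, we obtain
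\begin{equation}
\sum_G\big(\sigma(\Pi_G)-1\big)\le qK. \label{eq:budget}
\end{equation}

We claim that the members of $\Pi_G$ whose class exceeds $a$ have total size at most $1$. Let $E$ be the set of members of $\Pi_a$ whose class exceeds $a$. Then $\sigma(E)\le3^a\cdot3^{-a}=1$. We show by induction on $n\in G$ that every member of $\Pi_n$ whose class exceeds $a$ lies in $E$. This is clear for $n=a$. For $n>a$, we have $C_n\subseteq\Pi_{n-1}$ and $\sigma(C_n)>1\ge\sigma(E)$. By the induction hypothesis, $C_n$ has a member of class at most $a$. By the second fact, all locations visited in $(u_{n-1},u_n]$ then have class at most $a$. So the members of $\Pi_n$ of larger class lie in $C_n\subseteq\Pi_{n-1}$, and hence in $E$. This proves the claim.

\medskip
\textbf{Worth of a Segment.}
Let $g=b-a+1$, and let $w_G$ be the total worth of the protected pairs $(i,u_n)$ with $n\in G$. By telescoping, a member $i$ of $\Pi_G$ of class $k\le a$ contributes at most $\sigma_i\ln\big(1+g/(a-k+3)\big)$. A member of larger class contributes at most $\sigma_i\ln(1+g/3)$. Let
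\[
\eta=\ln(1+1/q),\qquad f(x)=\max\{0,\ \ln(1+g/x)-\eta\}\quad(x>0).
\]
The function $f$ is nonincreasing. Using the claim and the fact that each class has size $1$, we get
\[
w_G\ \le\ \eta\,\sigma(\Pi_G)+f(3)+\sum_{x=3}^\infty f(x)\ \le\ \eta\,\sigma(\Pi_G)+\int_1^\infty f(x)\,dx .
\]
Since $f(x)>0$ exactly when $x<qg$, we have $\int_0^\infty f=g(\kappa_q-q\eta)$. Since $g\ge1$ and $\eta\le\ln2$, we also have $\int_0^1f\ge\ln4-\eta\ge\eta$. Hence
\[
w_G\le\eta\big(\sigma(\Pi_G)-1\big)+g(\kappa_q-q\eta).
\]
The segment lengths add up to $K$. By \eqref{eq:budget}, $\sum_Gw_G\le\eta qK+K(\kappa_q-q\eta)=K\kappa_q$. \Halmos

\subsection{Proof of Theorem~\ref{thm:unlimited}}

The remaining lower bounds come from set systems. Let $B_1,\dots,B_N\subseteq\{1,\dots,T\}$, not all empty, and suppose that each slot lies in at most $h$ of them. Given a policy $\bS'$ and a slot $v$, list $S'_v$ as $i_1>i_2>\cdots$. The \emph{yield} of the visit $(i_l,v)$ is $|B_{i_1}\cap\dots\cap B_{i_l}|$. Let $Y$ be the largest total yield of a $q$-visit policy.

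\begin{lemma}
\label{lem:yield}
$V(h,q,T)\ge\sum_{i=1}^N|B_i|/Y$.
\end{lemma}

\textbf{Proof.}
For each $i$ and each $u\in B_i$, create a customer who spawns demand $R^i$ in slot $u$ and nothing else. Her consideration set is $\{i\}\cup\{k>i:u\notin B_k\}$, and she ranks $i$ last. The policy $S_u=\{i:u\in B_i\}$ is feasible and serves her at once at location $i$, earning $1$. So $Z^\star=\sum_i|B_i|$.

Under any policy, she earns at most $1/R$ unless she is served at $i$. If she is served by the visit $(i,v)$, then every location $k\ge i$ open in slot $v$ has $u\in B_k$. The number of customers that earn $1$ from a visit is therefore at most its yield. Hence $Z^q\le Y+Z^\star/R$, and we let $R\to\infty$. \Halmos

\medskip
We can now prove the theorem.

\medskip
\textbf{Lower Bound.}
Let $\tau\ge1$, and let $p\in(0,1)$ be rational. Choose a list $B_1,\dots,B_N$ in which each subset $B$ of $\{1,\dots,T\}$ occurs $Np^{|B|}(1-p)^{T-|B|}$ times. Then $\sum_i|B_i|=NpT$, and any $x$ given slots lie together in exactly $Np^x$ sets of the list.

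In a fixed slot, the visits of yield at least $x$ form a prefix $i_1,\dots,i_l$ whose sets have $x$ slots in common. So there are at most $Np^x$ of them. A $q$-visit policy thus has at most $\min\{qN,TNp^x\}$ visits of yield at least $x$. Summing over $x\ge1$ and applying Lemma~\ref{lem:yield} gives
\[
V(\infty,q,T)\ge\frac{p\,\tau}{\sum_{x\ge1}\min\{1,\tau p^x\}}.
\]
Let $p\to1/e$. Since $\sum_{x\ge1}\min\{1,\tau e^{-x}\}\le\int_0^\infty\min\{1,\tau e^{-x}\}\,dx=1+\ln\tau$, we obtain
\[
V(\infty,q,T)\ge\frac{\tau}{e(1+\ln\tau)}.
\]

\medskip
\textbf{Upper Bound.}
Take $m=T$, so that all visits are marked. Apply Lemma~\ref{lem:bundle} with $b=\lceil\ln^2\tau\rceil$ and $M=\tau/\ln^6\tau$, which satisfy $M>b\ge2$ for large $\tau$. Then $Mb^2=O(\tau/\ln^2\tau)$. By \eqref{eq:sharp},
\[
\frac Fq\le\Big(\frac\tau b+1\Big)\frac{b/e+e\ln M}{\ln(M/b)}=(1+o(1))\frac{\tau}{e\ln\tau}.
\]
All error terms depend on $\tau$ only. \Halmos

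\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:sqrt}}

Write $V=V(h,q,T)$, $\Phi=\Phi(h,q,T)$ and $\tau=T/q\ge1$, so that $\psi(q)=q\ln(e\tau)$. Recall that $\kappa_q=\Theta(\ln(q+1))$.

\medskip
\textbf{Upper Bound.}
We first show that, for every $m\in\{1,\dots,T\}$, the parcels served by marked visits have a cover of weight $O(1+\psi(m)/\psi(q))$. If $\tau<16$, then $\lceil m/q\rceil\le16$. If $m\le q\tau^{3/4}$, then $\ln(eT/m)\ge\frac14\ln(e\tau)$, so $\lceil m/q\rceil\le1+4\psi(m)/\psi(q)$. In both cases, Lemma~\ref{lem:split} suffices.

Otherwise, $\tau\ge16$ and $\psi(m)\ge\psi(q\tau^{3/4})\ge\frac14\tau^{3/4}\psi(q)$. Apply Lemma~\ref{lem:bundle} with $b=M=\lceil\tau^{1/4}\rceil$. There are at most $2T/b$ blocks. The function $x\ln(eb/x)$, with value $0$ at $x=0$, is concave. A location $i$ with $m'\in\{1,\dots,m\}$ marked visits therefore satisfies
\[
\sum_\ell x_{i\ell}\ln\frac{eb}{x_{i\ell}}\le m'\ln\frac{2eT}{m'}\le2\psi(m')\le2\psi(m).
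\]
By \eqref{eq:rough}, $F\le2T/b+4\psi(m)/\ln M$. Since $\ln M\ge\frac18\ln(e\tau)$, the cover has weight at most
\[
b^3+\frac{2\tau}b+32\,\frac{\psi(m)}{\psi(q)}=O\big(\tau^{3/4}\big)+32\,\frac{\psi(m)}{\psi(q)}=O\Big(\frac{\psi(m)}{\psi(q)}\Big).
\]

We now choose $m$. If $\psi(T)/\psi(q)\le h/T$, take $m=T$. Then all visits are marked and $\psi(m)/\psi(q)\le\Phi$, so $V=O(1+\Phi)$. Otherwise, let $m$ be the smallest positive integer with $\psi(m)/\psi(q)\ge h/m$. Then $m\le T$ and $h/m\le\Phi$. If $m=1$, we have $\psi(m)/\psi(q)\le1$. If $m\ge2$, minimality gives $\psi(m)/\psi(q)\le2\psi(m-1)/\psi(q)\le2\Phi$. Adding the cover of Lemma~\ref{lem:split} for unmarked visits yields $V\le\ln\ln T/\kappa_q+O(1+\Phi)$.

\medskip
\textbf{Lower Bound.}
We have $V\ge1$, and Theorem~\ref{thm:small} gives $\ln\ln T/\kappa_q\le V+3\le4V$. It remains to show that $V=\Omega(\min\{h/m,\psi(m)/\psi(q)\})$ for every $m$.

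This is trivial for $T=3$, so let $T\ge4$. If $m>T/4$, replacing $m$ by $\lfloor T/4\rfloor\ge T/8$ increases $h/m$ and decreases $\psi(m)$ by a factor of at most $8$. If $m<q$, then $\psi(m)/\psi(q)\le1$. We may thus assume that $q\le m\le T/4$. Let
\[
s=\lfloor T/m\rfloor\ge4,\qquad T'=ms\ge T/2,\qquad N=hs .
\]

Draw $h$ independent and uniformly random ordered partitions of $\{1,\dots,T'\}$ into $s$ sets of $m$ elements each, and let $B_1,\dots,B_N$ be all their parts. Each slot lies in at most $h$ sets. For $l,x\ge1$, the probability that $l$ given sets all contain $x$ given slots is at most $s^{-lx}$. Indeed, it is $0$ if two of the sets come from the same partition, and otherwise it is a product of $l$ factors that are each at most $s^{-x}$.

Call $(l,x)$ \emph{large} if $l\ge6Ns^{-x/2}$ and $x\ge6T's^{-l/2}$. For a large pair, the probability that some $l$ sets have $x$ slots in common is at most
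\[
\binom Nl\binom{T'}xs^{-lx}\le\Big(\frac{eNs^{-x/2}}l\Big)^l\Big(\frac{eT's^{-l/2}}x\Big)^x\le\Big(\frac e6\Big)^{l+x}.
\]
These bounds sum to at most $(e/(6-e))^2<1$. We can therefore fix the sets so that, for every large pair $(l,x)$, no $l$ of them have $x$ slots in common.

Consider a $q$-visit policy $\bS'$ and a slot $v$. The total yield in that slot is the number of pairs $(l,x)$ with $1\le l\le|S'_v|$ and $1\le x\le|B_{i_1}\cap\dots\cap B_{i_l}|$. None of these pairs is large. Let $c=\lceil2\ln\tau/\ln s\rceil$. Each pair falls into at least one of the following groups, which we count using $s^{-1/2}\le1/2$:
\begin{itemize}
\item at most $m$ pairs have $l=1$;
\item at most $6T'\sum_{l\ge2}s^{-l/2}\le12m$ pairs have $l\ge2$ and $x<6T's^{-l/2}$;
\item at most $c\,|S'_v|$ pairs have $x\le c$;
\item at most $6N\sum_{x>c}s^{-x/2}\le6Ns^{-c/2}\le6N/\tau$ pairs have $x>c$ and $l<6Ns^{-x/2}$.
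\end{itemize}
Summing over the $T$ slots gives $Y\le13mT+(c+6)qN$. Since $\sum_i|B_i|=Nm\ge hT/2$, Lemma~\ref{lem:yield} gives
\[
\frac1V\le\frac{26m}h+\frac{(c+6)q}m .
\]
Finally, $s^2\ge e(s+1)\ge eT/m$, and $m\ge q$ gives $\ln(eT/m)\le\ln(e\tau)$. Hence
\[
c+6\le7+\frac{4\ln\tau}{\ln(eT/m)}\le\frac{11\ln(e\tau)}{\ln(eT/m)}.
\]
So $1/V\le26m/h+11\psi(q)/\psi(m)$, and $V\ge\frac1{37}\min\{h/m,\psi(m)/\psi(q)\}$. \Halmos

\medskip
\textbf{Proof of Corollary~\ref{cor:sqrt}.}
Let $q=1$. Since $\psi(m)/\psi(1)\le m$, we have $\Phi\le\sqrt h$. If $h\le T^{2-\varepsilon}$, then $m=\lfloor\sqrt h\rfloor$ satisfies $\ln(eT/m)\ge\frac\varepsilon2\ln(eT)$, so $\Phi\ge\varepsilon m/2\ge\varepsilon\sqrt h/4$. In general, $\Phi\le\psi(T)/\psi(1)=T/\ln(eT)$, and $m=T$ gives equality when $h\ge T^2/\ln T$. \Halmos

\subsection{Proof of Theorem~\ref{thm:special}}

Let $\bS$ be an optimal policy.

\medskip
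\textbf{Part (i).}
For $\rho>0$, let $H(\rho)$ be the total demand that $\bS$ serves at locations of reward at least $\rho$. Keep only these locations, and only the visit with the smallest slot for each of them. All this demand is still served, at a unit reward of at least $\rho$. Hence $\rho H(\rho)\le Z^1$. Writing $r_{\min}$ and $r_{\max}$ for the extreme rewards, we get
\[
Z^\star=r_{\min}H(r_{\min})+\int_{r_{\min}}^{r_{\max}}H(\rho)\,d\rho\le(1+\ln\Delta)Z^1 .
\]

\medskip
\textbf{Part (ii).}
Let $\delta_j=\min_ud^u_j$. Let $z_u$ be the reward that $\bS$ would earn from the parcels of slot $u$ if each customer $j$ spawned $\delta_j$ there. Choose $u^\star$ to maximize $z_u$, so that $Z^\star\le\Gamma Tz_{u^\star}$. Split $\{1,\dots,u^\star\}$ into at most two intervals of at most $\lceil T/2\rceil$ slots each. One of them, say $\{a+1,\dots,a+n\}$, earns at least $z_{u^\star}/2$ from these parcels. Define a $1$-visit policy by
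\[
S'_v=S_{a+v}\setminus(S_{a+v+1}\cup\dots\cup S_{a+n})\quad\text{for }v\le n,\qquad S'_v=\emptyset\quad\text{for }v>n .
\]
Suppose that $\bS$ serves $(j,u^\star)$ by the visit $(i,a+v)$, where $1\le v\le n$. Then $A_j$ is disjoint from $S_{a+v+1},\dots,S_{a+n}$. So $S'_v\cap A_j=S_{a+v}\cap A_j$, and $S'_w\cap A_j=\emptyset$ for all $w>v$. Hence $\bS'$ serves every parcel $(j,u)$ with $u\ge n$ at location $i$. There are $T-n+1\ge T/2$ such parcels, each with demand at least $\delta_j$. Therefore $Z^1\ge Tz_{u^\star}/4\ge Z^\star/(4\Gamma)$. \Halmos

\end{document}
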